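# Regularized Robustly Reliable Learners and the Cost of a Late Poisoning Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Saless (2024) introduced regularized robustly reliable learners, which certify individual predictions against an adversary who adds up to $b$ training points. For the Number of Alternations complexity measure, their optimal learner builds tables of quadratic size and then spends $O(b)$ time on each test point. The budget $b$ is supplied together with the test point. We ask whether it matters when the learner is told the budget.

If the budget is known at training time, we show that all optimal certificates for $n$ examples and $k$ classes can be computed in time $\tilde O(k^3n)$, after which a test point takes time $O(\log n)$. The same algorithm solves multiclass empirical risk minimization over interval partitions exactly, for every number of intervals at once, where the classical dynamic programs take quadratic time. If the budget arrives with the test point, the answer depends on the number of classes. For two classes we obtain $O(n\log n)$ training time and $O(\log n)$ test time. For three classes, certificates can answer arbitrary set disjointness queries, so under a set disjointness hypothesis polylogarithmic test time requires essentially quadratic space. Our multiclass algorithms extend to cut size on graphs of bounded degree and treewidth.

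## 1 Introduction

A certificate of correctness is of limited use if it costs far more than the prediction it accompanies. This concern is acute for certificates against data poisoning. They must account for every classifier that the corrupted data leaves plausible, and they must do so separately at each test point.

Blum and Saless (2024), building on Balcan et al. (2022), proposed the following certificate. Given a test point $x$ and a poisoning budget $b$, the learner returns a label $y$ and two complexity levels. The level $c_{\rm low}$ is the least complexity of a classifier with at most $b$ training mistakes. The level $c_{\rm high}$ is the least complexity of such a classifier that does not label $x$ with $y$. Hence $y$ is correct whenever at most $b$ points were added and the target has complexity below $c_{\rm high}$.

Their first example of a complexity measure is the number of times a classifier on the line changes its label. For it they give a bidirectional dynamic program with $\Theta(n^2)$ entries and $O(b)$ test time, and they remark that it extends to more than two classes.

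If a constant fraction of the data may be poisoned, this means quadratic training time and linear test time. One possible explanation is that the learner must be ready for every pair $(x,b)$. In many applications the budget is fixed in advance, while in others each user brings their own. We ask how much of the cost is due to not knowing the budget.

### 1.1 Main contributions

We have three main results.

1. **With the budget known in advance, certification takes near-linear time.** For any fixed number of classes, the optimal certificates of all points on the line can be computed in time $\tilde O(n)$ (Theorem 4.1). The same holds for cut size on graphs of bounded degree and treewidth (Theorem 4.5).

2. **With two classes, a late budget costs nothing extra.** After $O(n\log n)$ training time, any pair $(x,b)$ can be answered optimally in time $O(\log n)$ (Theorem 4.2).

3. **With three classes, a late budget is at least as hard as set disjointness.** We construct training sets in which the test point selects one set, the budget selects another, and the prediction can be certified exactly when the two sets are disjoint (Theorem 4.3). This reduction is unconditional. The space lower bound drawn from it (Corollary 4.4) is conditional.

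| | Classes | Budget given at | Training time | Test time |
|---|---|---|---|---|
| Blum and Saless | $2$ | test | $O(n^2)$ | $O(b)$ |
| The same, with truncated tables | $2$ | training | $O(nb+n\log n)$ | $O(b)$ |
| Theorem 4.1(a) | $k$ | training | $\tilde O(k^3n)$ | $O(\log n)$ |
| Theorem 4.2 | $2$ | test | $O(n\log n)$ | $O(\log n)$ |
| Theorem 4.1(b), any $T\le n$ | $k$ | test | $\tilde O(k^3n^2/T)$ | $\tilde O(k^3T)$ |
| Corollary 4.4 (conditional) | $\ge3$ | test | space $O(n^{2-\epsilon})$ is impossible | polylogarithmic |

The first result rests on a splicing argument. For any number of classes, least complexity as a function of the mistake budget is within $4$ of a convex function. That convex function is too coarse to certify anything, because $c_{\rm high}\le c_{\rm low}+2$ at every point outside the training set. Its existence, however, lets us merge the *exact* tables in near-linear time.

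### 1.2 Context and Related Work

**Reliable learning.** Correctness guarantees for individual predictions go back to Rivest and Sloan (1988) and El-Yaniv and Wiener (2010). Balcan et al. (2022) extended them to poisoned data. The closest work to ours is Blum and Saless (2024), whose model we use unchanged. They also list the certificates of one test point for all budgets up to $b$ in time $\tilde O((b+c_{\max})^{3/2})$, where $c_{\max}$ is their largest table entry. For this they use the monotone $(\min,+)$-convolution algorithm of Chi et al. (2022). Theorem 4.1(c) reduces the time to $\tilde O(b+1)$.

**Optimal interval partitions.** Partitioning a numerical attribute into $c$ labeled intervals with the fewest mistakes is a classical problem in decision tree learning (Fulton et al., 1995; Elomaa and Rousu, 2001). The algorithms called linear-time in that literature take time proportional to $nc$, as do the segment-constrained decoders of Titsias et al. (2016). For two classes the problem has a convex structure, and near-linear algorithms are known (Csűrös, 2004). Theorem 4.2 rederives that convexity in a form that handles all prefixes at once. For three or more classes we know of no earlier exact near-linear algorithm, even for computing $c_{\rm low}$ alone. Divide and conquer with the algorithm of Chi et al. would give $\tilde O(n^{3/2})$.

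**Algorithmic tools.** We use the near-convex convolution algorithm that Bringmann and Cassis (2023) developed for Knapsack. Patching together two optima of a Lagrangian relaxation is a familiar idea (Aggarwal et al., 1994; Berger et al., 2011). So is passing convolutions up and down a balanced tree (Tarlow et al., 2012), and Eiben et al. (2021) used fast convolution on tree decompositions for graph bisection.

**Set disjointness.** Space lower bounds based on set disjointness were developed by Pătraşcu and Roditty (2010) and Goldstein et al. (2017). We borrow from the latter the device of encoding a set's index in the high-order part of a target sum. Their strong conjecture, which concerns every query time, has been refuted by Tomar for some polynomial query times (see arXiv:2612.48857). We use only a much weaker statement about polylogarithmic query time, which to our knowledge remains open.

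## 2 Formal Setup

The label space $\mathcal Y$ has $k\ge2$ elements. The learner receives a possibly poisoned multiset $S'$ of $n$ labeled examples, several of which may share a location. We write $\mathrm{err}(h)$ for the number of mistakes of $h$ on $S'$, and we assume without loss of generality that budgets satisfy $0\le b\le n$. For a complexity measure $\mathcal C$, let
$$M(x,y,b)=\min\{\mathcal C(h):\ \mathrm{err}(h)\le b,\ h(x)=y\},\qquad \min\emptyset=\infty .$$

**Definition 2.1 (Optimal learner; Blum and Saless, 2024).** On $(x,b)$, an *optimal regularized robustly reliable learner* outputs a label $y$ minimizing $M(x,y,b)$, together with
$$c_{\rm low}=M(x,y,b),\qquad c_{\rm high}=\min_{y'\ne y}M(x,y',b).$$
It abstains if $c_{\rm high}=c_{\rm low}$.

**Definition 2.2 (Early and late budgets).** An *early-budget* learner receives $b$ together with $S'$. A *late-budget* learner receives a value of $b$ with each test point. The *space* of a learner is the number of words it keeps after training.

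We work on a word RAM in which locations can be compared at unit cost, and $\tilde O$ hides polylogarithmic factors. We study two complexity measures. For both, $c_{\rm low}$ depends on $b$ but not on $x$.

**Definition 2.3 (Number of Alternations).** For $h:\mathbb R\to\mathcal Y$, let $\mathrm{alt}(h)$ be the supremum, over sequences $x_1<\dots<x_r$, of the number of indices $i$ with $h(x_i)\ne h(x_{i+1})$.

**Definition 2.4 (Cut Size).** If the instance space is the vertex set of a graph, let $\mathrm{cut}(h)$ be the number of edges whose endpoints receive different labels.

**Remark 1.** Number of Alternations is Cut Size on a path. Divide the line into at most $2n+1$ *cells*: the distinct training locations, and the open intervals left when these are removed. A labeling of the cells is a classifier whose number of alternations equals its cut size on the path of cells. Conversely, evaluate any classifier $h$ at one point of each cell, using the test point for its own cell. The resulting labeling has the same mistakes and the same test label as $h$, and its cut size is at most $\mathrm{alt}(h)$.

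## 3 General Results

A function $f$ on an interval of integers is *$\Delta$-near-convex* if $g\le f\le g+\Delta$ for some rational-valued convex function $g$. We use the following result.

**Theorem 3.1 (Bringmann and Cassis, 2023, Theorem 3).** *Let $\Delta\ge1$, and let $f_1,f_2$ be $\Delta$-near-convex integer sequences of length at most $m$. Then their $(\min,+)$-convolution $\beta\mapsto\min_\gamma\{f_1(\beta-\gamma)+f_2(\gamma)\}$ can be computed in time $\tilde O(m\Delta)$. The hidden factors are polylogarithmic in $m$ and in the largest absolute entry.*

A graph has *cutwidth* at most $\kappa$ if its vertices can be ordered so that at most $\kappa$ edges leave each prefix. Its degrees are then at most $2\kappa$. A path has cutwidth $1$.

**Lemma 3.2 (Splicing).** *Consider a graph of cutwidth at most $\kappa$, where $\kappa\ge1$, with a loss $\ell_v:\mathcal Y\to\mathbb Z_{\ge0}\cup\{\infty\}$ at each vertex. Write $\ell(h)=\sum_v\ell_v(h(v))$. Then*
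$$f(\beta)=\min\{\mathrm{cut}(h):\ell(h)\le\beta\}$$
*is $4\kappa$-near-convex on the integers at which it is finite.*

*Proof.* We consider only labelings of finite loss. Let $g(\beta)$ be the least expected cut size of a distribution over labelings whose expected loss is at most $\beta$. This is the value of a linear program. It is convex in $\beta$, rational at integers, and at most $f(\beta)$.

Fix $\beta$ with $f(\beta)<\infty$. By linear programming duality there is $\mu\ge0$ such that
$$L(h):=\mathrm{cut}(h)+\mu(\ell(h)-\beta)\ \ge\ g(\beta)\qquad\text{for all }h,$$
with equality on the support of an optimal distribution. That support contains a labeling $h_0$ with $\ell(h_0)\le\beta$ and a labeling $h_1$ with $\mathrm{cut}(h_1)\le g(\beta)$. If $\mathrm{cut}(h_0)<g(\beta)+2\kappa$, we are done. So assume otherwise. Since $L(h_0)=g(\beta)$, this forces $\mu>0$.

Order the vertices so as to witness the cutwidth. Let $p_t$ follow $h_0$ on the first $t$ vertices and $h_1$ on the others, and let $q_t$ do the reverse. The pairs $(p_t,q_t)$ and $(h_0,h_1)$ have the same total loss. They also contribute equally to the total cut size on every edge that does not leave the prefix. Hence $L(p_t)+L(q_t)\le2g(\beta)+2\kappa$. As $L(q_t)\ge g(\beta)$, we obtain
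$$L(p_t)\le g(\beta)+2\kappa\qquad\text{for every }t. \tag{1}$$

As $t$ increases, $p_t$ moves from $h_1$ to $h_0$, and its cut size changes by at most $2\kappa$ in each step. At the first $t$ with $\mathrm{cut}(p_t)\ge g(\beta)+2\kappa$, we therefore have $\mathrm{cut}(p_t)<g(\beta)+4\kappa$. For this $t$, (1) gives $\mu(\ell(p_t)-\beta)\le0$. Thus $\ell(p_t)\le\beta$, and $f(\beta)<g(\beta)+4\kappa$. ∎

We now turn the lemma into a generic learner. Let $G=(V,E)$ be a graph without isolated vertices. Its *items* are its vertices and its edges. A vertex *occurs* in itself and in each incident edge.

**Definition 3.3 (Decomposition).** A *decomposition* of $G$ is a rooted binary tree whose leaves are the items. We identify each node $I$ with the set of items below it. Its *boundary* $\partial I$ is the set of vertices that occur both in an item of $I$ and in an item outside $I$. The *width* of the decomposition is the maximum of $|\partial I_1\cup\partial I_2|$ over pairs of siblings $I_1,I_2$.

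**Theorem 3.4.** *Let $N=n+|V|+|E|$. Suppose that $G$ has cutwidth at most $\kappa$ and that we are given a decomposition of constant width $w$ and depth $O(\log N)$. Put $K=\kappa k^w$. For Cut Size the following hold.*

*(a) In time $\tilde O(KN)$ we can compute $c_{\rm low}$ for every budget. In the same time, for any one budget $b$, we can compute all the values $M(v,y,b)$, and a classifier attaining $c_{\rm low}$ if it is finite.*

*(b) For every $1\le T\le N$ there is an optimal late-budget learner with training time $\tilde O(KN^2/T)$ and test time $\tilde O(K\min\{T,b+1\})$.*

*(c) After training time $\tilde O(KN)$, given $v$ and $b$, we can list the optimal outputs at $v$ for all budgets $0,\dots,b$ in time $\tilde O(K(b+1))$.*

*Proof.* Charge each mistake to its vertex item and each cut edge to its edge item. Let $n_I$ be the number of examples located at vertex items of $I$. Since the nodes on one level are disjoint, $\sum_I(n_I+1)=O(N\log N)$.

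For $\sigma:\partial I\to\mathcal Y$, consider the labelings that extend $\sigma$ and have at most $\beta$ mistakes charged to $I$. Let $\mathrm{In}_I^\sigma(\beta)$ be the least number of cut edges charged to $I$ by such a labeling. Define $\mathrm{Out}_I^\sigma(\beta)$ in the same way from the items outside $I$. Both tables are infinite for $\beta<0$, and at the root $\mathrm{Out}$ is zero for $\beta\ge0$.

Each table has the form in Lemma 3.2: keep only the relevant edges and losses, and impose $\sigma$ by infinite losses. So after discarding its initial infinite entries, we may use any contiguous portion of a table in Theorem 3.1, with $\Delta=4\kappa$.

Let $I$ have children $I_1,I_2$, and note that $\partial I\subseteq\partial I_1\cup\partial I_2$. Any vertex occurring in two of the three sets $I_1$, $I_2$ and the complement of $I$ lies in $\partial I_1\cup\partial I_2$. Once these vertices are labeled, the three sets can be optimized independently. Therefore
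$$\mathrm{In}_I^\sigma(\beta)=\min_\rho\ \min_{\substack{\beta_1+\beta_2=\beta\\ 0\le\beta_j\le n_{I_j}}}\big\{\mathrm{In}_{I_1}^\rho(\beta_1)+\mathrm{In}_{I_2}^\rho(\beta_2)\big\}\qquad(0\le\beta\le n_I), \tag{2}$$
$$\mathrm{Out}_{I_1}^\sigma(\beta)=\min_\rho\ \min_{0\le\gamma\le n_{I_2}}\big\{\mathrm{Out}_I^\rho(\beta-\gamma)+\mathrm{In}_{I_2}^\rho(\gamma)\big\}. \tag{3}$$
Here $\rho$ ranges over the labelings of $\partial I_1\cup\partial I_2$ that extend $\sigma$, and in each superscript it is restricted to the appropriate boundary. Taken over all $\sigma$, each recurrence requires at most $k^w$ convolutions. If $\ell_v(y)$ counts the examples at $v$ whose label is not $y$, then
$$M(v,y,b)=\mathrm{Out}_{\{v\}}^{\,y}\big(b-\ell_v(y)\big). \tag{4}$$

*Upward pass.* The $\mathrm{In}$ tables of the leaves are immediate. Using (2), we compute every $\mathrm{In}_I$ on $[0,n_I]$ in total time $\tilde O(KN)$. The table at the root lists $c_{\rm low}$ for all budgets. To recover a classifier for one budget, we trace (2) downward, scanning at most $k^w(n_I+1)$ candidates at each node $I$.

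*Downward steps.* Fix budgets $b_0\le b_1$, and give each node the window
$$W_I=[\max\{0,b_0-n_I\},\ b_1].$$
If $\beta\in W_{I_1}$ and $0\le\gamma\le n_{I_2}$, then $\beta-\gamma$ is either negative or in $W_I$. Moreover, only values $\gamma\le\min\{n_{I_2},b_1\}<|W_I|$ matter in (3). So from $\mathrm{Out}_I$ on its window we obtain the $\mathrm{Out}$ tables of both children on their windows, in time $\tilde O(K|W_I|)$. At a vertex leaf, the window suffices to evaluate (4) for every budget in $[b_0,b_1]$.

For (a), take $b_0=b_1=b$ and visit the whole tree. Since $|W_I|\le n_I+1$, this takes time $\tilde O(KN)$.

For (c), take $b_0=0$ and $b_1=b$, and follow only the path from the root to $v$.

For (b), call $I$ *heavy* if $n_I>T$. Ancestors of heavy nodes are heavy, and each level contains at most $n/T$ heavy nodes. During training, take $b_0=0$ and $b_1=n$, perform the downward step at every heavy internal node, and store the results. This takes time $\tilde O(Kn^2/T)$.

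Given $(v,b)$, find the first node on the path from the root to $v$ that is a leaf or is not heavy. Its $\mathrm{Out}$ tables are available for all budgets. Continue from that node to $v$ with $b_0=b_1=b$. Each remaining step has $|W_I|\le\min\{T,b\}+1$, which gives the stated test time. ∎

## 4 Efficient Algorithms and Their Limits

We now specialize to Number of Alternations, and return to graphs in Section 4.4.

### 4.1 Any Number of Classes

**Theorem 4.1.** *For Number of Alternations with $k$ classes, the following hold.*

*(a) There is an optimal early-budget learner with training time $\tilde O(k^3n)$ and test time $O(\log n)$.*

*(b) For every $1\le T\le n$ there is an optimal late-budget learner with training time $\tilde O(k^3n^2/T)$ and test time $\tilde O(k^3\min\{T,b+1\})$.*

*(c) After training time $\tilde O(k^3n)$, the optimal outputs at any test point for all budgets $0,\dots,b$ can be listed in time $\tilde O(k^3(b+1))$.*

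*(d) The values $\min\{\mathrm{err}(h):\mathrm{alt}(h)\le c\}$ for all $0\le c\le n$, and a minimizer for any one $c$, can be computed in time $\tilde O(k^3n)$.*

*Proof.* Sort the data and form the path of cells $v_1,v_2,\dots$ from Remark 1. Build a balanced binary tree over the list of items $v_1,\ v_1v_2,\ v_2,\ v_2v_3,\dots$. Wherever this list is split, exactly one vertex occurs on both sides. Two siblings are delimited by at most three splits, so the width is at most $3$.

Now apply Theorem 3.4 with $\kappa=1$ and $N=O(n)$. For (a), store the output of every cell and locate the test point by binary search. Parts (b) and (c) are immediate. The value in (d) is the smallest budget for which $c_{\rm low}\le c$. ∎

### 4.2 Two Classes

Part (b) of Theorem 4.1 trades training time against test time. With two classes no such trade is needed.

**Theorem 4.2.** *For Number of Alternations with two classes, there is an optimal late-budget learner with training time and space $O(n\log n)$ and test time $O(\log n)$.*

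*Proof sketch.* Fix the labels at both ends of a prefix of the data. Alternations can then be added only in pairs, and successive pairs save fewer and fewer mistakes. Appending an example changes at most one of these savings, so a persistent search tree can hold them for all prefixes. At test time we take the largest savings from the two sides of $x$ until the number of mistakes is at most $b$. This requires one simultaneous descent of two trees. Appendix A has the details. ∎

### 4.3 Three Classes

A third class lets a classifier choose between staying at one label and alternating between the other two. We use this choice to encode arbitrary sets.

**Theorem 4.3.** *Let $k\ge3$, and let $P_1,\dots,P_m$ and $Q_1,\dots,Q_m$ be nonempty subsets of $\{1,\dots,u\}$. In time $O(mu)$ we can construct a training set of $O(mu)$ examples at distinct locations, test points $x_1,\dots,x_m$, budgets $b_1,\dots,b_m$ and integers $c_1,\dots,c_m$ with the following property. On $(x_i,b_j)$, every optimal learner for Number of Alternations outputs $c_{\rm low}=c_j$, and*
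$$c_{\rm high}>c_{\rm low}\iff P_i\cap Q_j=\emptyset .$$

*Proof sketch.* Price a classifier at one unit per mistake and six units per alternation. For a set $A$ we build a stretch of data on which the constant label $0$ is cheapest. For each $a\in A$ there is a departure from $0$ that has $a+1$ alternations and costs one extra unit. A departure with any other number of alternations costs at least three.

We concatenate one such stretch for each $P_i$ and a single long stretch encoding all the $Q_j$. The pair $(b_j,c_j)$ leaves two units to spend and prescribes the total number of alternations. A nonzero label at $x_i$ forces a departure in the stretch for $P_i$. The remaining unit can make up the prescribed total exactly when $P_i$ meets $Q_j$. Appendix B has the details. ∎

**Set Disjointness Hypothesis.** There is no $\epsilon>0$ for which every family of sets of total size $R$ can be stored in $O(R^{2-\epsilon})$ words so that disjointness of any two of its sets can be decided in time $\mathrm{polylog}(R)$.

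**Corollary 4.4.** *Assume the Set Disjointness Hypothesis, and let $k\ge3$ and $\epsilon>0$. No optimal late-budget learner for Number of Alternations has space $O(n^{2-\epsilon})$ and test time $\mathrm{polylog}(n)$, whatever its training time.*

The proof is in Appendix B.3. For fixed $k$, Theorem 4.1(b) with $T=1$ shows that the exponent $2$ is the right one.

**Remark 2.** In the construction, $c_{\rm low}$ is given by a formula and $0$ is an optimal prediction on every query. All the difficulty lies in deciding whether that prediction can be certified. The hardness also persists when the budgets are an arbitrarily small constant fraction of $n$, since we may append further examples labeled $0$ at the right end without changing the budgets or the proof.

### 4.4 Other Complexity Measures

The near-linear algorithm is not confined to the line. For example, it applies when the instances are the nodes of a binary hierarchy.

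**Theorem 4.5.** *Fix $t$. Let $G=(V,E)$ be a graph without isolated vertices, of treewidth at most $t$ and maximum degree $D$. All conclusions of Theorem 3.4 hold for Cut Size on $G$ with $K=Dk^{3t+3}$. In particular, for fixed $D$ and $k$ and an early budget, all optimal certificates can be computed in time $\tilde O(n+|V|)$.*

*Proof sketch.* A balanced tree decomposition gives a decomposition of width at most $3t+3$ and logarithmic depth. The order of its leaves shows that the cutwidth is $O(D\log|V|)$. Appendix C has the details. ∎

## 5 Discussion and Conclusion

For a fixed number of classes and a known poisoning budget, optimal certification under Number of Alternations costs only polylogarithmically more than sorting the data. With two classes the budget may as well be left to the user. With three classes, leaving it open embeds set disjointness in the certification problem, and conditionally raises the space needed for fast answers from linear to essentially quadratic.

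Our bounds have two limitations. The factor $k^3$ makes the algorithms unattractive when there are very many classes, and we do not know whether it can be removed. Also, Corollary 4.4 shows only that the fast end of the tradeoff in Theorem 4.1(b) is tight. Whether three classes allow a late budget with near-linear training time and test time $O(n^{1-\epsilon})$ remains open.

## A Two Classes: Proof of Theorem 4.2

Let the labels be $\pm1$. At each location, cancel pairs of examples with opposite labels. Each such pair costs every classifier exactly one mistake. Let $z$ be the number of cancelled pairs, and let $a_1,\dots,a_m$ be the remaining labels in sorted order. Examples that still share a location now share a label.

### A.1 The prefix tables

Fix a starting label $s$. Divide $a_1,\dots,a_t$ into $c+1$ consecutive, possibly empty pieces, labeled $s,-s,s,\dots$ in turn. Let $E_t^s(c)$ be the least number of mistakes of such a division. Dropping the superscript, put $E_t(-1)=\infty$ and
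$$d_t(c)=E_t(c-1)-E_t(c)\ge0\qquad(c\ge0).$$
Thus $d_t(0)=\infty$. Note that $E_t(c)=0$ for $c\ge t$.

For $t\ge1$, call $c$ *mismatched* if $s(-1)^c\ne a_t$. The mismatched values form one parity class. Let $D_t$ be the finite set of mismatched $c\ge0$ with $d_{t-1}(c)\ge1$.

**Lemma A.1.** *For $t\ge1$ we have $E_t(c)=E_{t-1}(c)+\mathbf 1[c\in D_t]$. For all $t,c\ge0$ we have $d_t(c)\ge d_t(c+2)$. In particular, $D_t$ is an initial segment of its parity class.*

*Proof.* The last piece either contains $a_t$ or is empty, so
$$E_t(c)=\min\{E_{t-1}(c)+\mathbf 1[c\text{ is mismatched}],\ E_t(c-1)\}.$$
If $c$ is not mismatched, then $E_t(c)=E_{t-1}(c)$, because $E_t(c-1)\ge E_{t-1}(c-1)\ge E_{t-1}(c)$. If $c$ is mismatched, it follows that $E_t(c-1)=E_{t-1}(c-1)$. Hence $E_t(c)=E_{t-1}(c)+\min\{1,d_{t-1}(c)\}$. This proves the first claim.

We prove the second claim by induction on $t$. It holds for $t=0$. By the first claim, step $t$ decreases $d(c)$ and increases $d(c+1)$ by one for each $c\in D_t$, with $d(0)$ staying infinite. In the mismatched class, every positive finite entry decreases by one, so the class remains nonincreasing. By induction $D_t$ is an initial segment, so in the other class an initial segment of the finite entries increases by one. That class also remains nonincreasing. ∎

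We can find all the sizes $|D_t|$ in time $O(m\log m)$. For each parity, keep a max-heap containing $d(c)-d(c+2)$ copies of each $c\ge1$ of that parity. Both heaps start empty.

At step $t$, the largest element $c^*$ of $D_t$ is the maximum of the mismatched heap. If that heap is empty, then $c^*=0$ when the parity is even, and $D_t=\emptyset$ when it is odd. When $D_t\neq\emptyset$, the update in the proof of Lemma A.1 removes one copy of $c^*$ (unless $c^*=0$) and inserts one copy of $c^*+1$ into the other heap.

For a parity $\pi\in\{0,1\}$, define the *savings*
$$\lambda_j=E_t(\pi+2j-2)-E_t(\pi+2j)=d_t(\pi+2j-1)+d_t(\pi+2j),\qquad j\ge1.$$
They lie in $[0,m]$, and by Lemma A.1 they are nonincreasing in $j$. So $E_t(\pi+2j)$ is the sum of all the savings except the $j$ largest. If $D_t$ is nonempty, step $t$ adds one to $\lambda_{|D_t|}$ in the mismatched parity. No other saving changes.

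For each $s$ and $\pi$, keep the current savings in an array. Also store the multiset of positive savings in a balanced binary tree over the values $1,\dots,m$. Each node records the number and the sum of the savings in its range. A step changes at most two root-to-leaf paths. By copying these paths (Driscoll et al., 1989), we retain the tree for every $t$, in total time and space $O(n\log n)$.

We do the same for the reversed sequence, whose tables we denote by $\bar E_t^s$.

### A.2 Answering a query

Given $(x,b)$, find by binary search the numbers $p$ and $q$ of remaining examples strictly to the left and right of $x$. Fix a label $y$, and let $b'$ be $b-z$ minus the number of remaining examples at $x$ with label $-y$. If $b'<0$, then $M(x,y,b)=\infty$. Otherwise we claim that
$$M(x,y,b)=\min\big\{c+c':\ s(-1)^c=s'(-1)^{c'}=y,\ \ E_p^s(c)+\bar E_q^{s'}(c')\le b'\big\}, \tag{5}$$
where $s,s'$ range over $\pm1$ and $c,c'\ge0$.

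Any classifier $h$ with $h(x)=y$ and $\mathrm{err}(h)\le b$ induces divisions of the two sides that are feasible in (5), with $c+c'\le\mathrm{alt}(h)$.

Conversely, feasible divisions label the left examples, then $x$, then the right examples, with at most $c+c'$ changes. If examples at one location receive different labels, give all of them their common training label. This increases neither the mistakes nor the changes. The result extends to a classifier on $\mathbb R$ with no further alternations, which proves (5).

Each of the four choices of $(s,s')$ determines the parities $\pi,\pi'$ of $c,c'$, and hence two stored multisets of savings. Let $\Sigma$ be their combined sum. Subject to $c+c'=\pi+\pi'+2J$, the least number of mistakes is $\Sigma$ minus the sum of the $J$ largest savings in the two multisets together. We therefore need the least $J$ for which the $J$ largest savings add up to at least the *demand* $\Sigma-b'$.

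If the demand is not positive, then $J=0$. Otherwise, descend the two trees together. If the upper halves of the current range together meet the remaining demand, move into them. If not, add their counts to $J$, subtract their sums from the demand, and move into the lower halves. On reaching the leaf of value $v$ with remaining demand $r$, add $\lceil r/v\rceil$ to $J$.

Eight such descents give $M(x,+1,b)$ and $M(x,-1,b)$, and hence the optimal output, in time $O(\log n)$. ∎

## B Three Classes

We describe a training set by a string over $\{0,1,2\}$, whose $t$-th symbol is the label of an example located at $t$. By Remark 1, classifiers may be regarded as labelings of the cells. They may use any of the $k\ge3$ labels.

### B.1 Encoding a set

Let $A$ be a nonempty finite set of positive integers. For $1\le j\le\max A$, define
$$H_j=\begin{cases}11&j\in A\\ 9&j\notin A,\end{cases}\qquad L_j=\begin{cases}0&j=1\\ H_{j-1}-6&j\ge2,\end{cases}\qquad f_j=\begin{cases}1&j\text{ odd}\\ 2&j\text{ even.}\end{cases}$$
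*Block* $j$ is the string $(f_j\,0)^{15}f_j^{\,H_j-L_j}$, where exponents denote repetition. The *gadget* $\Gamma(A)$ is the concatenation of the blocks. Its length is $O(\max A)$.

Consider a walk that starts at $0$, rises by one at each nonzero symbol, falls by one at each zero, and falls by six between blocks. Within block $j$ it starts at $L_j$, ends at $H_j$, and stays in $[L_j,H_j]$. Note that $L_j\ge3$ for $j\ge2$.

Now take any sequence of gadgets, and put a *wall* $0^{15}$ between consecutive gadgets and at both ends. Let $e_0$ be the number of nonzero symbols, and define
$$\mathrm{excess}(h)=\mathrm{err}(h)-e_0+6\,\mathrm{alt}(h).$$

An *excursion* of $h$ is a maximal run of cells with nonzero labels. Every alternation lies inside, or on the border of, exactly one excursion, and we assign it to that excursion. The *cost* of an excursion is
$$\#\{\text{its examples with training label }0\}-\#\{\text{its correctly labeled examples}\}+6\cdot\#\{\text{its alternations}\}.$$
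The excess of $h$ is the sum of the costs of its excursions. Call $h$ *anchored* if it gives the label $0$ to at least one example in every wall.

**Lemma B.1.**

*(i) Every excursion of an anchored labeling costs at least $1$. If it costs at most $2$, then it meets exactly one gadget $\Gamma(A)$ and has $a+1$ alternations for some $a\in A$.*

*(ii) Every labeling has nonnegative excess. A labeling that is not anchored has excess at least $3$.*

*(iii) For every $a\in A$ there is a possible excursion within $\Gamma(A)$ that has cost $1$, has $a+1$ alternations, and contains the cell between the first two examples of the gadget.*

*Proof.* (i) Since the labeling is anchored, every excursion has at least one alternation and meets at most one gadget. An excursion with no correctly labeled example therefore costs at least $6$.

Any other excursion meets a gadget $\Gamma(A)$ and has two border alternations. Let $r$ be its number of internal alternations. Suppose its first and last correctly labeled examples lie in blocks $i\le j$. Let $\nu$ be the number of blocks strictly between these that contain no correctly labeled example. The sequence $f_i,\dots,f_j$ has $j-i$ changes, and deleting one term removes at most two. Hence
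$$r\ge j-i-2\nu. \tag{6}$$

Let $F$ and $Z$ count the nonzero and zero symbols from the first correctly labeled example to the last, inclusive. The walk gives
$$F-Z-6(j-i)\le H_j-L_i .$$
Every block has at least $15$ nonzero symbols, so the excursion has at most $F-15\nu$ correctly labeled examples. Its cost is therefore at least
$$Z-F+15\nu+6(r+2)\ \ge\ \big[12-H_j+L_i\big]+\big[15\nu+6(r-j+i)\big].$$

The first bracket is at least $1$, and it is at least $3$ unless $i=1$ and $j\in A$. By (6) the second bracket is at least $3\nu$, and when $\nu=0$ it is a nonnegative multiple of $6$. So the cost is at least $1$. A cost of at most $2$ forces $i=1$, $j\in A$, $\nu=0$ and $r=j-1$, in which case there are $r+2=j+1$ alternations.

(ii) Anchored labelings have nonnegative excess by (i). If no example of some wall is labeled $0$, relabel all cells from its first example to its last with $0$. This removes at least $15$ mistakes and adds at most two alternations, so it lowers the excess by at least $3$. Repeating the operation produces an anchored labeling.

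(iii) For $j=1,\dots,a$, give the label $f_j$ to all cells from the first to the last example of block $j$. Give each cell between two of these blocks the label on its left. This excursion has $a+1$ alternations and labels all its nonzero symbols correctly. The walk gives $F-Z=11+6(a-1)$, so the cost is $6(a+1)-11-6(a-1)=1$. ∎

### B.2 Proof of Theorem 4.3

Put $P_0=\{1,\dots,u\}$, $\tau_j=(j+1)u+1$, and
$$B=\{\tau_j-a:\ 1\le j\le m,\ a\in Q_j\}.$$
For $1\le a\le u$, the number $\tau_j-a$ lies in $[ju+1,(j+1)u]$. These ranges are disjoint for different $j$, so
$$\tau_j-a\in B\iff a\in Q_j\qquad(1\le a\le u). \tag{7}$$

The training set consists of the gadgets $\Gamma(P_0),\Gamma(P_1),\dots,\Gamma(P_m),\Gamma(B)$, with walls as above. Its size is $O(mu)$. Let $x_i$ lie between the first two examples of $\Gamma(P_i)$, and set
$$c_j=\tau_j+2,\qquad b_j=e_0+2-6c_j .$$

*The value of $c_{\rm low}$.* If $\mathrm{err}(h)\le b_j$, then Lemma B.1(ii) gives
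$$0\le\mathrm{excess}(h)\le2+6(\mathrm{alt}(h)-c_j), \tag{8}$$
and so $\mathrm{alt}(h)\ge c_j$.

Now pick any $a\in Q_j$. Take the excursions of Lemma B.1(iii) for $a$ in $\Gamma(P_0)$ and for $\tau_j-a$ in $\Gamma(B)$, and label everything else $0$. This classifier has $c_j$ alternations and excess $2$, so it makes exactly $b_j$ mistakes. It labels every $x_i$ with $0$. Thus $0\le b_j\le n$ and
$$c_{\rm low}=M(x_i,0,b_j)=c_j .$$
It follows that $c_{\rm high}=c_{\rm low}$ exactly when some $h$ satisfies
$$\mathrm{err}(h)\le b_j,\qquad\mathrm{alt}(h)=c_j,\qquad h(x_i)\ne0. \tag{9}$$

*If the sets intersect, (9) has a solution.* Choose $a\in P_i\cap Q_j$, and use $\Gamma(P_i)$ in place of $\Gamma(P_0)$ in the classifier just described.

*If (9) has a solution, the sets intersect.* By (8), a solution $h$ has excess at most $2$. By Lemma B.1 it is anchored and has at most two excursions, each of cost at most $2$. The excursion containing $x_i$ meets $\Gamma(P_i)$, so it has $a+1$ alternations for some $a\in P_i$.

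An excursion of cost at most $2$ in any of $\Gamma(P_0),\dots,\Gamma(P_m)$ has at most $u+1$ alternations, whereas $c_j>2(u+1)$. So $h$ has a second excursion, which meets $\Gamma(B)$ and has $a'+1$ alternations for some $a'\in B$. Then $a+a'=\tau_j$, and (7) gives $a\in Q_j$. ∎

### B.3 Proof of Corollary 4.4

Suppose such a learner exists. We may assume $\epsilon\le1$. We first apply a standard reduction of the universe size.

Take a family of nonempty sets of total size $R$, and put $\theta=\lceil R^{\epsilon/5}\rceil$. At most $R/\theta$ sets have more than $\theta$ elements. Store the answers to all queries involving one of these sets, using $O(R^2/\theta)$ words.

For the remaining sets, map the universe uniformly at random into $\{1,\dots,u\}$, where $u=2\theta^2$. Intersecting sets always have intersecting images. Two disjoint sets have disjoint images with probability at least $1/2$. By a union bound, there are $O(\log R)$ maps such that every disjoint pair has disjoint images under at least one of them.

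For each of these maps, apply Theorem 4.3 with both $P_i$ and $Q_i$ equal to the image of the $i$-th remaining set. Train the learner, and store its test points and budgets. Two of the remaining sets are disjoint exactly when at least one of these learners does not abstain on the corresponding pair $(x_i,b_j)$. A query therefore takes time $\mathrm{polylog}(R)$.

Each training set has size $O(R^{1+2\epsilon/5})$, and $(1+2\epsilon/5)(2-\epsilon)\le2-\epsilon/5$. The total space is thus $\tilde O(R^{2-\epsilon/5})$, contradicting the hypothesis. ∎

## C Cut Size: Proof of Theorem 4.5

We use the following result of Bodlaender and Hagerup (1998). For fixed $t$, given a graph of treewidth at most $t$, one can compute in linear time a rooted binary tree decomposition of depth $O(\log|V|)$ whose bags have at most $3t+3$ vertices.

Assign each item to the highest bag containing all the vertices that occur in it. Each bag receives $O(1)$ items. Replace each bag by a binary tree of constant size that joins its items and its at most two child subtrees. Then delete subtrees without items and contract nodes with one child. The result is a decomposition in the sense of Definition 3.3, of depth $O(\log|V|)$.

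*Width.* Let $I_1,I_2$ be siblings whose parent was created at the bag $X$, and let $v\notin X$. All bags containing $v$ lie in one component of the tree decomposition with $X$ removed. The items assigned to that component lie entirely in $I_1$, entirely in $I_2$, or entirely outside both. So $v\notin\partial I_1\cup\partial I_2$, and the width is at most $3t+3$.

*Cutwidth.* Order the vertices as their items appear among the leaves, and split the list of leaves at any position. The left part is a union of $O(\log|V|)$ nodes. Suppose an edge has one endpoint's item on each side. The edge's own item is then on the opposite side from the item of one endpoint. That endpoint occurs on both sides, so it lies in the boundary of one of these nodes. There are $O(\log|V|)$ such boundary vertices, each of degree at most $D$. Hence the cutwidth is $O(D\log|V|)$.

Finally, $|E|\le t|V|$, so $N=O(n+|V|)$. Theorem 3.4 now applies, with the logarithmic factor in the cutwidth absorbed by $\tilde O$. ∎
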